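# Global FTISS Elevation-Angle Tracking of Infinitesimally Rigid Planar Formations with Exact Fixed-Time Rejection of Lipschitz Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study leader-follower formations of single integrators that measure bearings and elevation angles in their own frames and do not communicate. For every infinitesimally rigid planar target on an undirected graph with at least two leaders, we give a time-invariant law with continuous inputs that makes the formation error exactly zero within a fixed time, from every initial state. The disturbances and the rigid motion of the leaders are unknown. Only a bound on the rate of change of the disturbances and reference velocities is needed. The closed loop is globally finite-time input-to-state stable (FTISS) with respect to further bounded disturbances and measurement errors. An adaptive version converges in finite time without knowing the rate bound.

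These global results do not address collisions. They extend to four or more agents in 3D when the frames and the target share a vertical axis and the leaders are not vertically aligned. For arbitrary 3D frames and translating leaders, we prove exact convergence from a neighborhood that does not depend on the disturbances. If these leaders are collinear, we show that no law given by a regular differential inclusion converges globally and uniformly.

## 1 Introduction

Elevation angles, introduced for formation control by [Chen and Sun, 2022], let agents with only cameras regulate a shape without a common frame or message exchange. [Cheah and Deghat, 2024] combined the resulting gradient law with a fractional power and an integrator. For constant disturbances and a constant leader velocity, they state that the formation error tends to zero asymptotically, and that it is FTISS with the disturbance estimation error as input. Their argument needs the rigidity matrix to keep its rank along the motion, so it is local. Section 5 gives a solution of their closed loop that does not converge to the target.

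Time-varying disturbances and leader velocities have been treated in local frames by adding robust terms to gradient laws [Vu et al., 2020; Vu et al., 2021; Garanayak and Mukherjee, 2023]. These results are also local, and exact rejection relies on discontinuous inputs. Among recent finite-time designs, [Le-Phan et al., 2026] use a discontinuous input for angle constraints, and [Trinh et al., 2026] use desired bearing vectors, which refer to a common frame. Almost global convergence has been obtained by adding signed areas and volumes [Garanayak and Mukherjee, 2024]. It has also been obtained on any connected graph in the plane, without disturbances, by exchanging scalars between neighbors [Zhao et al., 2026].

The closest global method is the complex Laplacian of [Lin et al., 2013]. It is linear, and its eigenvalues are moved into a half-plane by a diagonal gain matrix. Eigenvalue locations alone do not guarantee stability under nonlinear feedback. Our starting point is that infinitesimal rigidity always provides a complex Laplacian whose Hermitian part is the *ordinary graph Laplacian*. We then close the loop at each follower with a super-twisting controller. The contributions are as follows.

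(*i*) For every infinitesimally rigid planar target, we obtain exact tracking in fixed time from all initial states, with continuous inputs. The disturbances and reference velocities may vary at a known bounded rate, and the leaders may rotate. The gain condition and the time bound do not involve the geometry of the target (Theorem 1).

(*ii*) The whole closed loop, including the estimator, is globally FTISS with respect to bounded disturbances and measurement errors (Theorem 2).

(*iii*) With a local gain update, arbitrary positive gains give exact finite-time tracking when the rate bound is unknown. The total time spent off the target is bounded independently of the initial state (Theorem 3).

(*iv*) Results (*i*)–(*iii*) hold in 3D with a shared vertical (Assumption 4). For arbitrary 3D frames and translating leaders, we obtain exact, collision-free convergence from a neighborhood independent of the disturbances (Theorem 4). For collinear leaders we prove an obstruction to uniform global convergence (Theorem 5).

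Like [Cheah and Deghat, 2024], Theorems 1–3 leave collision avoidance aside. They require one weight per edge, computed offline from the target by solving a linear system.

Several tools are borrowed. The duality between loads and infinitesimal motions is classical [Whiteley, 1996], and a shared vertical is used by [Fathian et al., 2019]. Super-twisting is due to [Levant, 1993]. It has multivariable [Nagesh and Edwards, 2014], fixed-time [Cruz-Zavala et al., 2011], increasing-gain [Negrete-Chávez and Moreno, 2016] and barrier [Obeid et al., 2019] versions. [Moreno et al., 2022] allow an uncertain input matrix with positive definite symmetric part, in a controller that sees the whole sliding vector. Our Lyapunov function is a convex-conjugate form of the one in [Cruz-Zavala and Moreno, 2019]. Theorem 5 is in the spirit of [Bhat and Bernstein, 2000].

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ its essential supremum over time, and $\otimes$ the Kronecker product. For $d=2$, $J$ is the rotation by $\pi/2$. For $d=3$, $Jx=[0,0,1]^\top\times x$. In both cases $J^\top=-J$, and $\Pi:=-J^2$ is the horizontal projection, which is the identity for $d=2$.

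## 2 Preliminaries

### 2.1 Graph Theory and Elevation Angle Rigidity

There are $n\ge3$ agents with positions $p_i\in\mathbb R^d$, $d\in\{2,3\}$, and a graph $\mathcal G=(\mathcal V,\mathcal E)$ with neighbor sets $\mathcal N_i$. Agent $i$ has a fixed, unknown frame $Q_i\in SO(d)$. A left superscript denotes local coordinates, so ${}^iy=Q_i^\top y$. Put $e_{ij}=p_j-p_i$ and $g_{ij}=e_{ij}/\|e_{ij}\|$.

Each agent carries a rod of height $\rho$ in 2D, or a ball of radius $\rho$ in 3D. Let $\theta_{ij}$ be the angle that the rod or ball of $j$ subtends at $i$. Following [Chen and Sun, 2022], set $f_{ij}=\cot\theta_{ij}$ in 2D and $f_{ij}=1/\sin(\theta_{ij}/2)$ in 3D. Then $f_{ij}=\|e_{ij}\|/\rho$, so local bearings determine
$$
{}^ie_{ij}=\rho f_{ij}\,{}^ig_{ij}. \tag{1}
$$

The target $p^*$ consists of distinct points, and starred quantities refer to it. The formation error is $z_e=(f_{ij}-f^*_{ij})_{(i,j)\in\mathcal E}$, and $R_E=\partial z_e/\partial p$ is the rigidity matrix. The target is *infinitesimally (elevation angle) rigid* if $\operatorname{rank}R_E(p^*)=dn-d(d+1)/2$. We recall some standard consequences.

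**Lemma 1.** *Let the target be infinitesimally rigid.*

*(a) Its points are not collinear. If $d=3$ and $n\ge4$, they are not coplanar.*

*(b) If $(\xi_i-\xi_j)^\top e^*_{ij}=0$ on all edges, then $\xi_i=\Omega p_i^*+\xi_0$ for a skew matrix $\Omega$ and a vector $\xi_0$.*

*(c) The graph is connected, and every agent has two non-parallel edges in the target.*

*Proof.* Collinear points give rank at most $n-1$, and coplanar points give rank at most $2n-3$. This proves (a). The rigid velocity fields therefore form a subspace of $\ker R_E$ of dimension $d(d+1)/2$, which proves (b).

By (b), elements of the kernel preserve all pairwise distances to first order. If the graph were disconnected, translating one component toward an agent outside it would contradict this. If all edges at $i$ lay on one line, so would moving $i$ alone, perpendicular to that line, toward an agent off it. ∎

### 2.2 Finite-time Input-to-State Stability

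We use a global version of the notion of [Hong et al., 2010], with a uniform settling time. A $K$-function is continuous, strictly increasing and zero at zero.

**Definition 1.** *A system with state $\zeta$ and input $\iota$ is globally FTISS with fixed time $T_1$ if, for every initial state and every bounded measurable input, all solutions exist for $t\ge0$ and satisfy*
$$
\|\zeta(t)\|\le\vartheta(\|\zeta(0)\|,t)+\gamma(\|\iota\|_\infty). \tag{2}
$$
*Here $\gamma$ and $\vartheta(\cdot,0)$ are $K$-functions, $\vartheta$ is continuous and nonincreasing in $t$, and $\vartheta(s,t)=0$ for all $s$ when $t\ge T_1$.*

## 3 Global FTISS Formation Tracking with Time-Varying Disturbance Rejection

We formulate the problem, construct the law, and then analyze it with fixed and with adaptive gains.

### 3.1 Problem Formulation

The agents are split into at least two leaders $\mathcal V_l$ and $n_f\ge1$ followers $\mathcal V_f$. The moving target is $q_i(t)=c(t)+R(t)p_i^*$, where $c(t)\in\mathbb R^d$ and $R(t)\in SO(d)$ are continuously differentiable and unknown to the followers. The dynamics are
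$$
p_i=q_i\quad(i\in\mathcal V_l),\qquad \dot p_i=Q_i\,{}^iu_i+\omega_i(t)\quad(i\in\mathcal V_f). \tag{3}
$$
Define the tracking error $x_i=p_i-q_i$ and the total disturbance $w_i=\omega_i-\dot q_i$. Vectors such as $x$ are stacked over the followers. Since $|f_{ij}-f_{ij}^*|\le\|x_i-x_j\|/\rho$, and the Laplacian eigenvalues of $\mathcal G$ are at most $n$, we have $\|z_e\|\le\sqrt n\,\|x\|/\rho$.

*Assumption 1: The graph is undirected, and each follower measures (1) for its neighbors.*

*Assumption 2: The target is infinitesimally rigid.*

*Assumption 3: Collisions are disregarded, and (1) is available at all times.*

*Assumption 4: The matrices $Q_i$ and $R(t)$ commute with $J$. If $d=3$, then $n\ge4$ and the leaders do not all lie on one vertical line.*

*Assumption 5: Each $w_i$ is Lipschitz in time with constant $W\ge0$.*

Assumption 4 holds automatically in the plane. In 3D it says that $Q_i$ and $R(t)$ are rotations about the vertical. Assumption 5 does not bound the size of $w_i$. The disturbances and leader motions of [Cheah and Deghat, 2024] have $W=0$.

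**Problem 1.** *Under Assumptions 1–5, find a communication-free law with continuous inputs such that $x$, and hence $z_e$, vanishes after a time independent of the initial state, and such that the closed loop is globally FTISS.*

### 3.2 FTISS Bearing-only Formation Control Law

**Lemma 2.** *Under Assumptions 2 and 4, there are real edge weights $\sigma_{ij}=\sigma_{ji}$ such that*
$$
\sum_{j\in\mathcal N_i}\sigma_{ij}\,\Pi e^*_{ij}=J\sum_{j\in\mathcal N_i}e^*_{ij},\qquad i\in\mathcal V_f. \tag{4}
$$

*Proof.* The left side defines a linear map from edge weights to families of horizontal vectors indexed by $\mathcal V_f$. The right side is such a family, so it suffices to show that the map is onto.

Let a horizontal family $\xi$ be orthogonal to the range, and set $\xi_i=0$ at the leaders. Then $(\xi_i-\xi_j)^\top e^*_{ij}=0$ on every edge, so $\xi_i=\Omega p_i^*+\xi_0$ by Lemma 1(b).

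For $d=2$, $\Omega$ is a multiple of $J$. For $d=3$, the vertical component of $\Omega p+\xi_0$ vanishes at points that are not coplanar. Hence the last row of $\Omega$ is zero, and again $\Omega$ is a multiple of $J$. Two leaders have different horizontal positions, and $\xi$ vanishes at both. Thus $\Omega=0$ and $\xi=0$. ∎

Follower $i$ computes the residual
$$
{}^ir_i=-\sum_{j\in\mathcal N_i}\Big[(I+\sigma_{ij}J)\,\rho f_{ij}\,{}^ig_{ij}-(I-\Pi)e^*_{ij}\Big]. \tag{5}
$$
The last term is a constant height offset and is absent in the plane. Let $b(s)=1+s$ and
$$
\phi(r)=b(\|r\|)^2\frac{r}{\|r\|^{1/2}},\qquad \chi(r)=b(\|r\|)^3\frac{r}{\|r\|}, \tag{6}
$$
where $\phi(0)=0$ and $\chi(0)$ is the closed unit ball. With $k_p,k_e>0$, the control law is
$$
{}^iu_i=-k_p\kappa_i\,\phi({}^ir_i)-{}^i\hat\omega_i,\qquad {}^i\dot{\hat\omega}_i\in k_e\kappa_i\,\chi({}^ir_i). \tag{7}
$$
The initial estimates are arbitrary. The multiplier $\kappa_i$ is set in one of two ways.

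- *Fixed gains:* $\kappa_i\equiv1$. The law is then time-invariant.
- *Adaptive gains:* $\kappa_i(0)=1$. Follower $i$ divides time into periods of unit length. The first may be shorter, so no synchronization is needed. During a period, $\dot\kappa_i=1$ if ${}^ir_i$ was nonzero at some time in the preceding period, and $\dot\kappa_i=0$ otherwise.

Solutions are absolutely continuous functions satisfying the inclusion almost everywhere. They exist locally because $\chi$ is upper semicontinuous with compact convex values [Filippov, 1988]. In the adaptive case this is applied between consecutive period endpoints. Our statements hold for every solution. The inputs are continuous in time, since the discontinuity of $\chi$ is integrated.

### 3.3 Stability Analysis

Let $L$ and $S$ be the follower blocks of the Laplacians of $\mathcal G$ with edge weights $1$ and $\sigma_{ij}$, respectively. Put $\lambda=\lambda_{\min}(L)$. Each follower is joined to a leader by a path of at most $n_f$ edges. Cauchy–Schwarz along this path gives $\xi_i^2\le n_f\,\xi^\top L\xi$ for $\xi\in\mathbb R^{n_f}$, so $\lambda\ge n_f^{-2}$.

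By Assumption 4, $r_i=Q_i\,{}^ir_i$ is given by (5) with $e_{ij}$ in place of ${}^ie_{ij}$. At $p=q$ it equals $-R\sum_j(\Pi+\sigma_{ij}J)e_{ij}^*$. This is zero, as one sees by multiplying (4) by $J$. Therefore
$$
r=Mx,\qquad M=L\otimes I+S\otimes J.
$$
Since $S$ is symmetric, $S\otimes J$ is skew. Consequently
$$
\xi^\top M\xi\ge\lambda\|\xi\|^2\quad\text{for all }\xi,\qquad\|x\|\le\|r\|/\lambda. \tag{8}
$$

Write $k_i=k_p\kappa_i$, $\ell_i=k_e\kappa_i$ and $v_i=w_i-\hat\omega_i$. Then $\dot x=y$, where
$$
y_i=v_i-k_i\phi(r_i),\qquad \dot v_i\in\dot w_i-\ell_i\chi(r_i),\qquad y^\top\dot r\ge\lambda\|y\|^2. \tag{9}
$$

Define
$$
a(s)=s^{1/2}b(s)^2,\quad D(s)=s\,b(s)^3,\quad \Phi(r)=\int_0^{\|r\|}a(s)\,ds,\quad \Phi^*(\nu)=\int_0^{\|\nu\|}a^{-1}(s)\,ds.
$$
The functions $\Phi$ and $\Phi^*$ are convex conjugates. They are $C^1$, with gradients $\phi$ and $\phi^{-1}$. For each follower set
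$$
V_i=k_i\Phi(r_i)-r_i^\top v_i+2k_i\Phi^*(v_i/k_i),\qquad r_i'=\phi^{-1}(v_i/k_i),\qquad \mu_i=\max\{\|r_i\|,\|r_i'\|\}.
$$
By Lemma 3(a) in the Appendix, $V_i$ is positive definite and proper in $(r_i,v_i)$. The chain rule gives
$$
\dot V_i=(k_i\phi(r_i)-v_i)^\top\dot r_i+(2r_i'-r_i)^\top\dot v_i+\dot k_i\big(\Phi(r_i)-2\Phi(r_i')\big). \tag{10}
$$
Since $\dot k_i\ge0$, Lemma 3(b) and (c) yield
$$
\dot V_i\le-y_i^\top\dot r_i+\frac{50\,\ell_i}{k_i^2\,b(\mu_i)}\|y_i\|^2-\Big(\frac{\ell_i}{2}-\frac{3W+\dot k_i}{\sqrt{b(\mu_i)}}\Big)D(\mu_i). \tag{11}
$$
In particular, if $\lambda k_i^2\ge100\ell_i$ and $\ell_i\ge4(3W+\dot k_i)$, then
$$
\dot V_i\le-y_i^\top\dot r_i+\frac\lambda2\|y_i\|^2-\frac{\ell_i}4D(\mu_i). \tag{12}
$$

Finally, define
$$
h(s)=\max\{s^{2/3},\,s,\,n_f^{-1/7}s^{8/7}\},\qquad\text{so that}\qquad\int_0^\infty\frac{ds}{h(s)}=10+\ln n_f.
$$
For a set $\mathcal S$ of followers put $U_{\mathcal S}=\sum_{i\in\mathcal S}U_i$, where $U_i=V_i/(4k_p)$, and write $U=U_{\mathcal V_f}$. Lemma 3(a) and $\kappa_i\ge1$ give $\kappa_iD(\mu_i)\ge\kappa_i^{-1/7}\max\{U_i^{2/3},U_i^{8/7}\}$. By subadditivity of $s^{2/3}$ and convexity of $s^{8/7}$,
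$$
\sum_{i\in\mathcal S}\kappa_iD(\mu_i)\ge\big(\max_i\kappa_i\big)^{-1/7}h(U_{\mathcal S}). \tag{13}
$$

Theorem 1 establishes exact convergence, and Theorem 2 its robustness.

**Theorem 1.** *Under Assumptions 1–5, apply (7) with fixed gains satisfying*
$$
k_e\ge12W,\qquad\lambda k_p^2\ge100k_e. \tag{14}
$$
*For all initial follower positions and estimates, every solution exists for $t\ge0$. It satisfies $x=0$, $z_e=0$ and $\hat\omega_i=w_i$ for all*
$$
t\ge T:=16\,(10+\ln n_f)\,k_p/k_e.
$$

*Proof.* By (14), inequality (12) holds for every follower. Summing it and using (9) and (13) gives
$$
\dot U\le-\frac{k_e}{16k_p}h(U).
$$
Hence $(r,v)$ is bounded and the solution is global. Separation of variables shows that $U=0$ for $t\ge T$. Then $r=v=0$, and $x=0$ by (8). ∎

For example, $k_e\ge12W$ and $k_p=10n_f\sqrt{k_e}$ satisfy (14) and give $T=160\,n_f(10+\ln n_f)/\sqrt{k_e}$. Any settling time can thus be assigned from $n_f$ and $W$ alone, however close the target is to losing rigidity.

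Now add a measurable disturbance $\Delta_i(t)$ to $\dot p_i$, and let the controller use $\tilde r_i=r_i+\eta_i(t)$ in place of $r_i$. Bounded errors in the vectors (1) produce a bounded $\eta$.

**Theorem 2.** *Under the hypotheses of Theorem 1, the perturbed closed loop with state $(x,v)$ and input $(\Delta,\eta)$ is globally FTISS with fixed time $64T$. The functions in (2) do not depend on the frames.*

*Proof.* Below, $C$ denotes constants depending only on $M$, $k_p$ and $k_e$. Put
$$
\tilde y_i=v_i-k_p\phi(\tilde r_i),\qquad \epsilon_i=\phi(r_i)-\phi(\tilde r_i),\qquad\tilde\mu_i=\max\{\|\tilde r_i\|,\|r_i'\|\}.
$$
Then $\dot r=M(\tilde y+\Delta)$ and $\dot v_i\in\dot w_i-k_e\chi(\tilde r_i)$. For $V=\sum_iV_i$, identity (10) becomes
$$
\dot V=(k_p\epsilon-\tilde y)^\top M(\tilde y+\Delta)+\sum_i(2r_i'-\tilde r_i)^\top\dot v_i+\eta^\top\dot v.
$$
By (8) and Young's inequality, the first term is at most $-\frac\lambda2\|\tilde y\|^2+C(\|\Delta\|^2+\|\epsilon\|^2)$. By Lemma 3(c) at $\tilde r_i$ and (14), the second is at most $\frac\lambda2\|\tilde y\|^2-\frac{k_e}4\sum_iD(\tilde\mu_i)$. The third is at most $C\sum_i\|\eta_i\|(1+\tilde\mu_i)^3$.

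We have $\phi(r)=(\|r\|^{-1/2}+2\|r\|^{1/2}+\|r\|^{3/2})r$. The first summand is globally $\frac12$-Hölder. The other two have derivatives of norm at most $3\|r\|^{1/2}$ and $\frac52\|r\|^{3/2}$. With $s=\|\eta_i\|$, it follows that
$$
\|\epsilon_i\|^2+s(1+\tilde\mu_i)^3\le C\big(s+s^5+(s+s^2)\tilde\mu_i^3\big).
$$
Since $D(\mu)\ge\mu^4$, Young's inequality gives
$$
\dot V\le-\frac{k_e}8\sum_iD(\tilde\mu_i)+CN,\qquad N:=\|\Delta\|_\infty^2+\|\eta\|_\infty+\|\eta\|_\infty^8 .
$$
Also $\mu_i\le\tilde\mu_i+\|\eta_i\|$ and $D(2s)\le16D(s)$, so $D(\mu_i)\le16D(\tilde\mu_i)+CN$. By (13),
$$
\dot U\le-2c_0h(U)+CN,\qquad c_0=\frac{k_e}{1024\,k_p}.
$$
Let $B(s,t)$ solve $\partial_tB=-c_0h(B)$ with $B(s,0)=s$. It vanishes for $t\ge(10+\ln n_f)/c_0=64T$. By comparison,
$$
U(t)\le\max\{B(U(0),t),\ h^{-1}(CN/c_0)\}.
$$
The function $U$ is continuous, positive definite and proper in $(x,v)$, and does not involve the frames. It therefore lies between two unbounded $K$-functions of $\|(x,v)\|$, and (2) follows. ∎

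Condition (14) needs bounds on $W$ and $\lambda$. The adaptive gains remove this need.

**Theorem 3.** *Under Assumptions 1–5, apply (7) to (3) with adaptive gains and any $k_p,k_e>0$. Every solution exists for $t\ge0$, and after a finite time it satisfies $x=0$, $z_e=0$ and $\hat\omega_i=w_i$. The multipliers $\kappa_i$ and the measure of $\{t:x(t)\ne0\}$ are bounded by constants depending only on $n_f,\lambda,W,k_p,k_e$.*

*Proof.* *Step 1: no finite escape.* On $[0,t_1]$ we have $1\le\kappa_i\le1+t_1$ and $0\le\dot k_i\le k_p$. Choose $b_0$ with
$$
\frac{50k_e}{k_p^2b_0}\le\lambda,\qquad\frac{3W+k_p}{\sqrt{b_0}}\le\frac{k_e}2.
$$
If $b(\mu_i)\ge b_0$, the last two terms of (11) sum to at most $\lambda\|y_i\|^2$. If $b(\mu_i)<b_0$, they are bounded by a constant, because $\mu_i<b_0$ and $\|y_i\|\le2k_ia(\mu_i)$. By (9), $\sum_i\dot V_i$ is bounded above on $[0,t_1]$. Lemma 3(a) then keeps $(r,v)$ in a compact set.

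*Step 2: a finite partition of time.* Let
$$
\bar\kappa=\max\Big\{1,\ \frac{100k_e}{\lambda k_p^2},\ \frac{4(3W+k_p)}{k_e}\Big\}.
$$
Call follower $i$ *strong* when $\kappa_i\ge\bar\kappa$. A strong follower stays strong and satisfies (12). Call a period of $i$ *bad* if $i$ is not strong at its start and $r_i$ does not vanish identically on it. Each bad period raises $\kappa_i$ by one during the next period, so $i$ has at most $\bar\kappa+1$ bad periods.

Remove all bad periods from $[0,\infty)$, and cut the remainder at the instants when a follower becomes strong. This leaves at most $n_f(\bar\kappa+2)+1$ intervals, the last of which is unbounded. Inside each interval, the set $\mathcal S$ of strong followers is constant, and $r_i\equiv0$ for $i\notin\mathcal S$.

*Step 3: decay on each interval.* On such an interval $\dot r_i=0$ for $i\notin\mathcal S$. Hence
$$
\sum_{i\in\mathcal S}y_i^\top\dot r_i=y^\top\dot r\ge\lambda\|y\|^2 .
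$$
Let $t_0$ be its left endpoint and $K=\max_i\kappa_i(t_0)$. Summing (12) over $\mathcal S$ and using (13) gives
$$
\dot U_{\mathcal S}\le-\frac{k_e}{16k_p}(K+t-t_0)^{-1/7}h(U_{\mathcal S}).
$$
Define the increasing function $\tau(K)$ by $\int_0^{\tau(K)}(K+s)^{-1/7}ds=T$, with $T$ given by the formula in Theorem 1. Then $r=0$ on the part of the interval after $t_0+\tau(K)$. The multipliers stop growing at most two time units later. Thus they increase by at most $\tau(K)+2$ on the interval.

The bad periods have total length at most $n_f(\bar\kappa+1)$, and $\dot\kappa_i\le1$. Induction over the intervals now bounds all multipliers and the measure of $\{t:r(t)\neq0\}$ as claimed. On the last interval $r$ eventually vanishes identically. Then (9) gives $y=0$, hence $v=0$, and (8) gives $x=0$. ∎

Theorem 3 bounds the total duration of the errors, but not the time of the last one. It assumes exact measurements, since persistent noise would keep the multipliers growing.

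## 4 Formation Tracking with Arbitrary Frames in 3D

In this section the shared vertical is dropped.

### 4.1 Problem Formulation

Let $d=3$, let the frames $Q_i\in SO(3)$ be arbitrary, and let $R$ be constant, so that the leaders translate with velocity $\dot c(t)$. We use coordinates moving with the leaders, in which they sit at their positions in $p^*$.

Let $\Gamma$ be the set of images of $p^*$ under proper rigid motions that fix every leader. It is a point if the leaders are not collinear. If they lie on a line $\mathcal L$, it is a circle.

**Problem 2.** *Reach $\Gamma$ in finite time with continuous inputs, from a set of initial positions that does not depend on the disturbances. Decide whether uniform global convergence is possible for collinear leaders.*

We replace (5) by the gradient residual of [Chen and Sun, 2022],
$$
{}^ir_i=-\sum_{j\in\mathcal N_i}{}^ig_{ij}(f_{ij}-f_{ij}^*). \tag{15}
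$$
For collinear leaders, one follower also fixes the rotation about $\mathcal L$. By Lemma 1(c), leader 1 has a neighbor $o$ off $\mathcal L$, necessarily a follower. Moreover, $o$ has a neighbor $j$ with $e^*_{oj}$ not parallel to $e^*_{o1}$. Write a unit normal to the plane through $\mathcal L$ and $p_o^*$ as
$$
\mathbf n^*=\beta_1e^*_{o1}+\beta_2e^*_{oj}+\beta_3\,e^*_{o1}\times e^*_{oj}.
$$
At $t=0$, follower $o$ evaluates the same expression on its measurements and stores the result ${}^o\mathbf n$. It then adds $-{}^o\mathbf n\,{}^o\mathbf n^\top\,{}^oe_{o1}$ to (15).

Finally, for a constant $\bar r>0$, we use in (6) the barrier
$$
b(s)=\frac{1+s}{1-s/\bar r},\qquad0\le s<\bar r. \tag{16}
$$

### 4.2 Stability Analysis

**Theorem 4.** *Let Assumptions 1, 2 and 5 hold, and let the agents' closed balls be disjoint in the target. There are $\bar r>0$ and a neighborhood $\mathcal U$ of $\Gamma$, depending only on the target framework and the leader set, with the following property.*

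*Apply (7) with adaptive gains and the modifications above. For all frames, all $k_p,k_e>0$, all $W$, all initial estimates and all $p(0)\in\mathcal U$, every solution exists for $t\ge0$ and has no collision. The multipliers stay bounded, and after a finite time $z_e=0$ and $\hat\omega_i=w_i$.*

*Proof.* We treat collinear leaders. In the other case, omit the term containing $\mathbf n$. By rotational symmetry about $\mathcal L$, it suffices to consider $p(0)$ near $p^*$.

The residual is the gradient, with respect to the follower positions, of
$$
E_{\mathbf n}(p)=\tfrac\rho2\|z_e\|^2+\tfrac12\big(\mathbf n^\top(p_o-p_1)\big)^2 .
$$
At $(p^*,\mathbf n^*)$, its Hessian is the form $\rho\|R_E\xi\|^2+(\mathbf n^{*\top}\xi_o)^2$, where $\xi$ vanishes at the leaders. By Lemma 1(b), the first term vanishes only for infinitesimal rotations about $\mathcal L$. For a nonzero such rotation, $\xi_o$ is a nonzero multiple of $\mathbf n^*$. The Hessian is thus positive definite.

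Choose $\varepsilon,\lambda>0$ such that, for $\mathbf n$ near $\mathbf n^*$, the Hessian is at least $\lambda I$ on the open ball $\mathcal B$ of radius $3\varepsilon$ about $p^*$, and $\mathcal B$ contains no collision. Put $\bar r=\lambda\varepsilon/\sqrt{n_f}$.

The circle traced by $p_o$ along $\Gamma$ crosses the plane $\mathbf n^{*\top}(p_o-p_1)=0$ transversally at $p_o^*$. Also $\mathbf n\to\mathbf n^*$ as $p(0)\to p^*$. So, for $p(0)$ close enough to $p^*$, there is $\bar q\in\Gamma$ within $\varepsilon$ of $p^*$ with $E_{\mathbf n}(\bar q)=0$. We may also assume $p(0)\in\mathcal B$ and $\|r_i(0)\|<\bar r$ for all $i$. Strong convexity gives $\|r\|\ge\lambda\|p-\bar q\|$ on $\mathcal B$.

Consider the maximal time interval on which $p\in\mathcal B$ and all $\|r_i\|<\bar r$. There $\dot r=\nabla^2E_{\mathbf n}(p)\,y$, so (9) holds. Lemma 3 covers (16), so Step 1 of Theorem 3 bounds each $V_i$ on bounded time intervals. Since $\Phi(r_i)\to\infty$ as $\|r_i\|\to\bar r$, no residual reaches the barrier in finite time. Moreover, $\|p-\bar q\|<\varepsilon$, so $p$ stays within $2\varepsilon$ of $p^*$.

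The interval is therefore $[0,\infty)$. Steps 2 and 3 of Theorem 3 use only (9) and Lemma 3 to show that the multipliers are bounded and that eventually $r=v=0$. From then on $p=\bar q$. ∎

For the second part of Problem 2, call a law *regular* if it has the form
$$
({}^iu_i,\dot\zeta_i)\in F_i\big(t,\zeta_i,({}^ie_{ij})_{j\in\mathcal N_i}\big),
$$
with finite-dimensional states $\zeta_i$ and fixed initial values. Here $F_i$ is upper semicontinuous with nonempty compact convex values, and all closed-loop solutions are required to exist for $t\ge0$. This form covers continuous, sliding-mode, dynamic and time-varying feedback.

**Theorem 5.** *Let Assumptions 1–3 hold with $d=3$. Suppose that the leaders are stationary on a line $\mathcal L$ and that there are no disturbances. There is a compact set $\mathcal K$ of configurations with pairwise distinct agents such that, for every regular law and every $t_1>0$, some choice of frames and some solution starting in $\mathcal K$ have $p_o(t_1)\in\mathcal L$.*

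*Hence no regular law makes $\operatorname{dist}(p(t),\Gamma)$ tend to zero uniformly over $\mathcal K$ and the frames.*

*Proof.* Let $R_\alpha$ be the rotation by $\alpha$ about $\mathcal L$, with the origin on $\mathcal L$. The follower positions for which all agents are distinct form the complement $X$ of finitely many affine subspaces of codimension three. Thus $X$ is simply connected. Since $\pi_1(SO(3))=\mathbb Z_2$, the loop
$$
\alpha\mapsto(R_\alpha,R_\alpha p^*),\qquad0\le\alpha\le4\pi,
$$
extends to a continuous map of a disc into $SO(3)\times X$. Let $\mathcal K$ be the projection of its image on $X$. For a point $(Q,p^0)$ of the image, give every follower the frame $Q$ and start at $p^0$.

Suppose first that the $F_i$ are locally Lipschitz functions. Then $p_o(t_1)$ is continuous on the disc. On the boundary, frames and initial positions are rotated together, so the local measurements do not depend on $\alpha$. Hence $p_o(t_1)=R_\alpha\bar p$ there, for one point $\bar p$. If $p_o(t_1)$ avoided $\mathcal L$ on the whole disc, this curve would wind twice around $\mathcal L$ and be contractible in $\mathbb R^3\setminus\mathcal L$. That is impossible.

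For general $F_i$, treat $t$ and $Q$ as states and use two standard facts.

- Each $F_i$ admits locally Lipschitz functions whose graphs lie arbitrarily close to the graph of $F_i$ [Aubin and Cellina, 1984, Ch. 1].
- The solutions on $[0,t_1]$ starting in a compact set form a compact set of curves. The solutions of sufficiently close graph approximations exist on $[0,t_1]$ and are uniformly close to this set [Filippov, 1988, §§7–8].

Apply the preceding argument to a sequence of approximations and pass to a convergent subsequence. The limit is a solution with $p_o(t_1)\in\mathcal L$. Its distance from $\Gamma$ at time $t_1$ is at least $\operatorname{dist}(p_o^*,\mathcal L)>0$. ∎

Thus, for two leaders in 3D, the restriction on the frames in Theorems 1 and 2 cannot simply be dropped, whichever regular law is used.

## 5 An Illustrative Example

Take a planar triangle with stationary leaders at $(-1,0)$ and $(1,0)$, follower target $p_3^*=(0,\beta)$ with $0<\beta\le1$, and no disturbance.

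If the follower is at the origin, then $g_{31}=-g_{32}$ and the two edge errors are equal and nonzero. So (15) vanishes, and the law of [Cheah and Deghat, 2024] admits a constant, collision-free solution with $z_e\ne0$. At the target, the eigenvalue that governs their estimates is $2\beta^2/(\rho^2(1+\beta^2))$, which tends to zero with $\beta$.

For our law, (4) gives $\sigma_{31}=-\beta$ and $\sigma_{32}=\beta$. Hence
$$
r_3=2p_3-p_1-p_2-\beta J(p_2-p_1)=2(p_3-p_3^*),
$$
and $\lambda=2$. If $k_p^2\ge50k_e$, the follower reaches its target by time $160k_p/k_e$, for every $\beta$ and every initial state.

## 6 Conclusion

Infinitesimal rigidity in the plane yields a frame-independent residual whose symmetric part is the graph Laplacian. This gives global FTISS and exact fixed-time rejection of disturbances with a known rate bound, using continuous inputs and no communication. Local adaptation gives finite-time convergence when the bound is unknown. The same results hold in 3D under the shared-vertical condition of Assumption 4.

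For arbitrary 3D frames our convergence result is local, and for collinear leaders no regular law converges globally and uniformly. We have not settled global FTISS for arbitrary 3D frames with non-collinear leaders. The constants are conservative, and actuator limits are not modeled.

## Appendix

**Lemma 3.** *Let $b(s)=1+s$, or let $b$ be given by (16). Let $k,\ell>0$, let $r$ be in the domain of $\phi$, and let $v\in\mathbb R^d$. Put $\nu=v/k$, $r'=\phi^{-1}(\nu)$, $\mu=\max\{\|r\|,\|r'\|\}$, $y=v-k\phi(r)$ and $V=k[\Phi(r)-r^\top\nu+2\Phi^*(\nu)]$. Then:*

*(a) $V\ge k\max\{\Phi(r)/4,\ \Phi^*(\nu)\}$, and $D(\mu)\ge\max\{(V/4k)^{2/3},(V/4k)^{8/7}\}$.*

*(b) $\Phi(r)\le D(\mu)/\sqrt{b(\mu)}$.*

*(c) For every $\xi\in\chi(r)$ and every $\varpi$ with $\|\varpi\|\le W$,*
$$
(2r'-r)^\top(\varpi-\ell\xi)\le\frac{50\,\ell}{k^2b(\mu)}\|y\|^2-\Big(\frac\ell2-\frac{3W}{\sqrt{b(\mu)}}\Big)D(\mu).
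$$

*Proof.* In both cases $b$ is increasing and unbounded, and $b(s)\ge\max\{1,s\}$.

(a) The Fenchel–Young inequality $r^\top\nu\le\Phi(r)+\Phi^*(\nu)$ gives $V\ge k\Phi^*(\nu)$. Applied to $r/2$, it gives $V/k\ge\Phi(r)-2\Phi(r/2)$. Since $a(s/2)\le2^{-1/2}a(s)$, we have $\Phi(r/2)\le2^{-3/2}\Phi(r)$. Thus $V/k\ge\Phi(r)/4$.

Each of $\Phi(r)$, $|r^\top\nu|$ and $\Phi^*(\nu)$ is at most $P:=\mu a(\mu)=\mu^{3/2}b(\mu)^2$, so $V\le4kP$. Finally,
$$
P^{2/3}=\mu\,b(\mu)^{4/3}\le D(\mu),\qquad P^{8/7}=\mu\cdot\mu^{5/7}b(\mu)^{16/7}\le D(\mu).
$$

(b) We have $\Phi(r)\le P=D(\mu)\mu^{1/2}/b(\mu)\le D(\mu)/\sqrt{b(\mu)}$.

(c) The case $\mu=0$ is trivial. Otherwise put
$$
\delta=\frac{\|\phi(r)-\phi(r')\|}{a(\mu)}=\frac{\|y\|}{k\,a(\mu)},\qquad s=\min\{\|r\|,\|r'\|\}.
$$
The triangle inequality gives $a(s)/a(\mu)\ge1-\delta$, hence $a(s)^2/a(\mu)^2\ge1-2\delta$. Since $s=a(s)^2/b(s)^4$, $D(s)=a(s)^2/b(s)$ and $b$ is increasing,
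$$
s\ge(1-2\delta)\mu,\qquad D(\|r\|)\ge D(s)\ge(1-2\delta)D(\mu).
$$
If $s>0$, the unit vectors along $r$ and $r'$ are those along $\phi(r)$ and $\phi(r')$, so they differ by at most $2\delta$. Whether or not $s=0$, we obtain
$$
\|r-r'\|\le(\mu-s)+2\delta s\le4\delta\mu.
$$
Now $r^\top\xi=D(\|r\|)$ and $\|\xi\|\le b(\mu)^3$. Therefore
$$
-(2r'-r)^\top\xi=-D(\|r\|)-2(r'-r)^\top\xi\le(-1+10\delta)D(\mu)\le\big(-\tfrac12+50\delta^2\big)D(\mu).
$$
To finish, note that $\delta^2D(\mu)=\|y\|^2/(k^2b(\mu))$ and $(2r'-r)^\top\varpi\le3W\mu\le3WD(\mu)/\sqrt{b(\mu)}$. ∎

## References

[Aubin and Cellina, 1984] J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.

[Bhat and Bernstein, 2000] S. P. Bhat and D. S. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems & Control Letters*, 39, 2000.

[Cheah and Deghat, 2024] H. L. Cheah and M. Deghat. FTISS adaptive bearing-only formation tracking control with unknown disturbance rejection. arXiv:2412.15757.

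[Chen and Sun, 2022] L. Chen and Z. Sun. Gradient-based bearing-only formation control: An elevation angle approach. *Automatica*, 141:110310, 2022.

[Cruz-Zavala and Moreno, 2019] E. Cruz-Zavala and J. A. Moreno. Levant's arbitrary-order exact differentiator: A Lyapunov approach. *IEEE Transactions on Automatic Control*, 64, 2019.

[Cruz-Zavala et al., 2011] E. Cruz-Zavala, J. A. Moreno, and L. Fridman. Uniform robust exact differentiator. *IEEE Transactions on Automatic Control*, 56, 2011.

[Fathian et al., 2019] K. Fathian, S. Safaoui, T. H. Summers, and N. R. Gans. Robust 3D distributed formation control with collision avoidance and application to multirotor aerial vehicles. *IEEE International Conference on Robotics and Automation*, 2019.

[Filippov, 1988] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[Garanayak and Mukherjee, 2023] C. Garanayak and D. Mukherjee. Bearing-only formation control with bounded disturbances in agents' local coordinate frames. *IEEE Control Systems Letters*, 7:2940–2945, 2023.

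[Garanayak and Mukherjee, 2024] C. Garanayak and D. Mukherjee. Sign-elevation angle rigidity and its application to bearing-only formation control in agents' local frames. engrXiv, doi:10.31224/3864.

[Hong et al., 2010] Y. Hong, Z.-P. Jiang, and G. Feng. Finite-time input-to-state stability and applications to finite-time control design. *SIAM Journal on Control and Optimization*, 48(7):4395–4418, 2010.

[Le-Phan et al., 2026] N.-M. Le-Phan, Z. Lyu, and L. Xie. Resilient angle-constrained formation control and localization under DoS attacks. arXiv:2610.19824.

[Levant, 1993] A. Levant. Sliding order and sliding accuracy in sliding mode control. *International Journal of Control*, 58, 1993.

[Lin et al., 2013] Z. Lin, W. Ding, G. Yan, C. Yu, and A. Giua. Leader–follower formation via complex Laplacian. *Automatica*, 49, 2013.

[Moreno et al., 2022] J. A. Moreno, H. Ríos, L. Ovalle, and L. Fridman. Multivariable super-twisting algorithm for systems with uncertain input matrix and perturbations. *IEEE Transactions on Automatic Control*, 67, 2022.

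[Nagesh and Edwards, 2014] I. Nagesh and C. Edwards. A multivariable super-twisting sliding mode approach. *Automatica*, 50, 2014.

[Negrete-Chávez and Moreno, 2016] D. Y. Negrete-Chávez and J. A. Moreno. Second-order sliding mode output feedback controller with adaptation. *International Journal of Adaptive Control and Signal Processing*, 30, 2016.

[Obeid et al., 2019] H. Obeid, S. Laghrouche, L. Fridman, Y. Chitour, and M. Harmouche. Barrier function-based variable gain super-twisting controller. arXiv:1909.07467.

[Trinh et al., 2026] M. H. Trinh, C. V. Nguyen, Q. V. Tran, and T. V. Pham. Adaptive stabilization of a leaderless bearing-constrained formation with disturbances. arXiv:2609.06355.

[Vu et al., 2020] D. V. Vu, M. H. Trinh, and H.-S. Ahn. Distance-based formation tracking with unknown bounded reference velocity. arXiv:2003.14353.

[Vu et al., 2021] D. V. Vu, M. H. Trinh, P. D. Nguyen, and H.-S. Ahn. Distance-based formation control with bounded disturbances. *IEEE Control Systems Letters*, 5(2):451–456, 2021.

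[Whiteley, 1996] W. Whiteley. Some matroids from discrete applied geometry. *Contemporary Mathematics*, 197, 1996.

[Zhao et al., 2026] J. Zhao, Y. Wu, and H. García de Marina. Almost-global planar formation control on any connected graph without a common orientation. arXiv:2611.27595.
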